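# Minimax rates for estimating a tail index from many short samples with unknown locations and scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail index is often estimated by pooling records that share a shape but have their own location and scale. This calls for translation and scale invariant procedures, such as the $L^p$-quantile estimator of Girard, Stupfler and Usseglio-Carleve, whose theory requires long records. We study what any estimator can achieve from $N$ independent records of length $m$, with $n=Nm$. We work under a Hall-type tail condition, with tail index $\gamma$ in a compact subset of $(0,\infty)$ and a given second-order parameter $\rho<0$.

When the common density is smooth enough, with decaying derivatives, the minimax rate is $n^{\rho/(1-2\rho+(1-(m-2)\gamma)_+)}$ for every $m\ge3$, except that $n$ becomes $n/\log n$ at $m=2+1/\gamma$. Three observations per record then give a polynomial rate, and the $2N$ nuisance parameters leave the classical rate unchanged exactly when $m>2+1/\gamma$. The rate is attained by an explicit estimator.

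When the density assumption is replaced by a moment condition on the left tail, no estimator is uniformly consistent for $m=3$. For each fixed $m\ge5$ the minimax rate is $n^{\rho/(2-2\rho)}$ up to a logarithmic factor, and the record length needed for the classical rate is of order $\log n$. For $m=4$ in this second model we prove only the lower bound.

**Keywords.** Affine invariance, heavy tails, incidental parameters, minimax rate, pooling, tail index.

## 1 Introduction

One series of measurements rarely holds enough large values to describe the tail of their distribution, so practitioners combine several series. Regional frequency analysis in hydrology merges the records of many gauging stations (Hosking and Wallis, 1997), and Koutsoyiannis (2004) pooled rainfall records to estimate a single shape parameter. A basic model for such data is

$$Y_{ij}=\mu_i+\sigma_iX_{ij},\qquad 1\le i\le N,\quad 1\le j\le m. \tag{1.1}$$

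The $X_{ij}$ are independent with distribution function $F$, while $\mu_i\in\mathbb R$ and $\sigma_i>0$ are unknown and unrestricted. We call $\mathbf Y_i=(Y_{i1},\dots,Y_{im})$ a record and write $n=Nm$. We suppose that $\bar F=1-F$ is regularly varying with index $-1/\gamma<0$. The tail index $\gamma$ then governs the extrapolation of quantiles (Weissman, 1978), expectiles and $L^p$-quantiles (Daouia et al., 2019).

If the $X_{ij}$ were observed, the best rate for estimating $\gamma$ under a second-order bound with parameter $\rho<0$ would be $n^{\rho/(1-2\rho)}$; see Hall and Welsh (1984), Drees (2001) and Carpentier and Kim (2015). We call this the oracle rate. It is attained by the estimator of Hill (1975), whose lack of translation invariance has motivated alternatives such as that of Fraga Alves (2001).

Girard et al. (2020) obtained a translation and scale invariant estimator by counting the exceedances of an intermediate $L^p$-quantile. Its variance competes with that of the Hill estimator. It carries an extra bias, however, and their correction of that bias is no longer translation invariant. This raises the question of what invariance costs. In model (1.1) the question cannot be avoided, because invariance is needed separately in every record.

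Existing results on pooling combine Hill estimators from samples whose lengths tend to infinity (Kinsvater et al., 2016; Chen et al., 2022; Daouia et al., 2024). With bounded $m$, model (1.1) is an incidental parameter problem in the sense of Neyman and Scott (1948), and no $\mu_i$ or $\sigma_i$ can be estimated consistently. A separate literature asks whether the law of a normalized sample determines $F$ up to location and scale (Prokhorov, 1965; Zinger and Kagan, 1977; Small, 1983). The stability estimate of Zinger (1981) is in the Lévy distance, which does not control the tail index. We know of no earlier rate of convergence for $\gamma$ in (1.1) with bounded $m$.

Our goal is to find the minimax rates. The table summarizes them, under the Hall-type tail condition of Section 2.

| Further assumption | Record length | Minimax rate |
|---|---|---|
| Regular density | $m>2+1/\gamma$ | $n^{\rho/(1-2\rho)}$ |
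| Regular density | $m=2+1/\gamma$ | $(n/\log n)^{\rho/(1-2\rho)}$ |
| Regular density | $3\le m<2+1/\gamma$ | $n^{\rho/(2-2\rho-(m-2)\gamma)}$ |
| Left-tail moment | $m=3$ | no uniformly consistent estimator |
| Left-tail moment | fixed $m\ge5$ | $n^{\rho/(2-2\rho)}$, up to a logarithmic factor |
| Left-tail moment | $m\ge\Lambda\log n$, $\Lambda$ large | $n^{\rho/(1-2\rho)}$ |

The critical length $2+1/\gamma$ has a simple origin. An observation can lie $t$ times further from the others than they lie from each other for two reasons. It may be large, which has probability of order $t^{-1/\gamma}$. Or the others may be close together, which has probability of order $t^{-(m-2)}$ for a regular density. Within one record these events look the same, and when $m<2+1/\gamma$ almost all apparent extremes are of the second kind. We show that their contribution can be cancelled in expectation, and that the noise they leave cannot be avoided.

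Section 2 states the assumptions and constructs the estimator. Section 3 gives the minimax rates and a central limit theorem. Section 4 discusses examples and limitations. The Appendix contains all proofs.

## 2 Setting, notations and assumptions

Fix $0<\gamma_-<\gamma_+<\infty$, $\rho<0$, $M\ge1$ and an integer $r\ge0$. Let $X,X_1,X_2,\dots$ be independent with distribution function $F$. We write $\langle x\rangle=1+|x|$ and

$$\alpha=1/\gamma,\qquad \beta=-\rho/\gamma,\qquad d=m-2,\qquad \kappa=(1-\rho)/\gamma_-,\qquad K=\lceil-\rho/\gamma_-\rceil-1.$$

Our tail assumption is of the type used by Hall and Welsh (1984) and Carpentier and Kim (2015).

$\boldsymbol{\mathcal H}$ There are $\gamma=\gamma(F)\in[\gamma_-,\gamma_+]$ and $C\in[1/M,M]$ such that $|\bar F(x)-Cx^{-\alpha}|\le Mx^{-\alpha-\beta}$ for all $x\ge1$.

Under $\mathcal H$ we have $\alpha+\beta\le\kappa$ and $\beta\le K+1$. We combine it with one of two further conditions.

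$\boldsymbol{\mathcal D(r)}$ $F$ has a density $f$ which is $r$ times differentiable on $I$, with $|f^{(j)}(x)|\le M\langle x\rangle^{-1-j-1/M}$ for $x\in I$ and $0\le j\le r$. Here $I=\mathbb R$ if $m=3$. If $m\ge4$, then $I=(x_*,\infty)$, where $x_*\ge-\infty$ is the lower endpoint of $F$.

$\boldsymbol{\mathcal L}$ $\mathbb E|\min(X,0)|^{\alpha+\beta}\le M$.

Condition $\mathcal D(0)$ is only a bound on the density. Condition $\mathcal D(r)$ allows the left tail to be heavier than the right tail.

For $\mathbf x\in\mathbb R^m$, let $L=\min_jx_j$ and $S=\max_jx_j-L$, with the convention $S=1$ if all coordinates are equal. The *shape* $U(\mathbf x)=((x_j-L)/S)_{j\le m}$ is invariant under increasing affine maps. An estimator is called *invariant* if it depends only on the shapes of the records. Its law is then free of the $\mu_i$ and $\sigma_i$.

A natural first attempt is to estimate the tail index of the studentized excess

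$$Z=\frac{(X_1-X_2)_+}{\max_{2\le j\le m}X_j-\min_{2\le j\le m}X_j}.$$

Under $\mathcal H$ and $\mathcal D(0)$, if $f$ is bounded away from zero on some interval, the Appendix shows that $\mathbb P(Z\ge t)$ has the exact order

$$v(t)=t^{-\min(\alpha,d)}\left(1+\min\left(\log t,|\alpha-d|^{-1}\right)\right). \tag{2.1}$$

The tail of $Z$ thus has the wrong exponent when $m<2+1/\gamma$. We use a signed statistic instead.

Let $\psi$ be the Legendre polynomial of degree $r$ on $[0,1]$, normalized by $\psi(0)=1$ and extended by zero. Then $|\psi|\le1$, $\psi(1)=(-1)^r$, and $\psi$ is orthogonal to polynomials of degree less than $r$. For $\mathbf y\in\mathbb R^m$, define

$$h_t(\mathbf y)=\int_0^\infty\!\!\int_{\mathbb R}\mathbb 1_{\{y_1>u+ts\}}\,\psi\Big(\frac{y_2-u}{s}\Big)\psi\Big(\frac{y_3-u}{s}\Big)\prod_{j=4}^m\mathbb 1_{\{u-s\le y_j<u\}}\,\frac{du\,ds}{s^2}, \tag{2.2}$$

and let $\hat\Theta(t)=N^{-1}\sum_{i=1}^Nh_t(\mathbf Y_i)$.

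The measure $du\,ds/s^2$ is a Haar measure of the affine group, so $h_t$ is invariant. The vanishing moments of $\psi$ cancel the contribution of tight clusters, as they cancel the smooth part of a signal in wavelet analysis. Using $\psi$ twice makes $\mathbb E\hat\Theta(t)$ a *positive* mixture of the functions $\bar F(u+ts)$. As in the lemma of Breiman (1965), this mixture inherits the tail of $F$, and the leading term cannot cancel.

The location $u$ creates extra terms $t^{-\alpha-k}$, $k\ge1$. The first is the analogue of the extra bias in Girard et al. (2020). We remove them by Richardson extrapolation, in the spirit of the jackknife of Gomes et al. (2000), and this preserves invariance. Let $(\Delta g)(t)=g(2t)$ and $Q_w=\prod_{k=1}^K(\Delta-2^{-k}w)$, an empty product being the identity. Starting from a ratio like that of Carpentier and Kim (2015), set

$$z_0=\frac{\hat\Theta(2t)}{\hat\Theta(t)},\qquad z_{j+1}=\frac{(Q_{z_j}\hat\Theta)(2t)}{(Q_{z_j}\hat\Theta)(t)},\qquad \hat z=z_{K+1},\qquad \hat\gamma(t)=-\frac{\log2}{\log\hat z}. \tag{2.3}$$

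We put $\hat\gamma(t)=\gamma_+$ if $\hat z$ is undefined or lies outside $(0,1)$.

It remains to choose $t$. Define

$$\ell_{n,m}(\gamma)=1+\min\left(\log n,|m-2-1/\gamma|^{-1}\right),\qquad R_{n,m}(\gamma)=\left(\frac{n}{\ell_{n,m}(\gamma)}\right)^{\rho/(1-2\rho+(1-(m-2)\gamma)_+)},$$

and $t_{n,m}(\gamma)=R_{n,m}(\gamma)^{\gamma/\rho}$. Our estimator $\hat\gamma_n$ is computed in three steps.

1. If $m>m_0:=\lfloor\kappa\rfloor+4$, cut each record into $\lfloor m/m_0\rfloor$ blocks of length $m_0$, and compute $\hat\Theta$ from the blocks.
2. Compute the pilot estimate $\tilde\gamma=\hat\gamma(n^{\gamma_-/4})$.
3. Set $\hat\gamma_n=\hat\gamma(\hat t)$, where $\hat t$ is the largest power of 2 not exceeding $t_{n,m}(\tilde\gamma)$.

## 3 Main results

We say that an estimator $\hat\gamma$ converges at rate $a_n$ uniformly over a family of models if

$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P\left(|\hat\gamma-\gamma(F)|>Ba_n\right)=0,$$

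the supremum being over the family. All suprema include the $\mu_i$ and $\sigma_i$. The lower bounds apply to all estimators, invariant or not.

### 3.1 Minimax rate for a regular density

Our first result covers all relative sizes of $N$ and $m$, from one long record to many records of length three.

**Theorem 1.** *Consider all pairs $(N,m)$ with $N\ge1$, $m\ge3$ and $m-2+2r>\kappa$.*

*i) The invariant estimator $\hat\gamma_n$ converges at rate $R_{n,m}(\gamma(F))$, uniformly over these pairs and over all $F$ satisfying $\mathcal H$ and $\mathcal D(r)$.*

*ii) Let $\gamma_0\in(\gamma_-,\gamma_+)$ and let $M$ be large enough. There is $c>0$ such that, for all these pairs with $n$ large enough and for every estimator $\hat\gamma$,*

$$\sup\ \mathbb P\left(|\hat\gamma-\gamma(F)|\ge c\,R_{n,m}(\gamma_0)\right)\ge\frac14.$$

*The supremum is over all $F$ satisfying $\mathcal H$, $\mathcal D(r)$ and $|\gamma(F)-\gamma_0|\le R_{n,m}(\gamma_0)$.*

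For a given $\gamma$, the oracle rate is therefore attainable if and only if $m>2+1/\gamma$. This critical length depends neither on $\rho$ nor on $N$. Part ii) holds however large $r$ is, so further smoothness does not remove the loss below the critical length. When $m>2+\kappa$ one may take $r=0$, and no smoothness is needed.

### 3.2 Asymptotic normality

A larger threshold gives confidence intervals, with the same formula on both sides of the critical length. Here we do not cut records into blocks. Let $\hat\zeta_i$ be the value at $t$ of $(\Delta-\hat z)Q_{\hat z}$ applied to the function $x\mapsto h_x(\mathbf Y_i)$, and put

$$\hat s=\frac{\hat\gamma(t)^2}{\hat z\log2}\cdot\frac{\big(\sum_{i=1}^N\hat\zeta_i^2\big)^{1/2}}{N\,|(Q_{\hat z}\hat\Theta)(t)|}.$$

**Theorem 2.** *Fix $m\ge3$ with $m-2+2r>\kappa$. Assume that $F$ satisfies $\mathcal H$ and $\mathcal D(r)$, and that $f$ is bounded away from zero on some interval. Let $t=t_N\to\infty$ be such that $\varepsilon_N:=t^\alpha\sqrt{v(t)/N}$ satisfies $\varepsilon_N\to0$ and $t^\beta\varepsilon_N\to\infty$. Then $\hat s$ is of exact order $\varepsilon_N$ in probability, and*

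$$\frac{\hat\gamma(t)-\gamma}{\hat s}\xrightarrow{d}\mathcal N(0,1).$$

### 3.3 Minimax rates without a density assumption

For a single sample, the oracle rate needs no assumption on the centre of the distribution. For short records this is no longer true.

**Theorem 3.** *i) If $m\ge5$, there is an invariant estimator which converges at rate $N^{\rho/(2-2\rho)}(\log N)^4$ as $N\to\infty$, uniformly over all $F$ satisfying $\mathcal H$ and $\mathcal L$.*

*ii) If $M$ is large enough, there is $c>0$ such that, for all $N\ge1$, all $m\ge3$ and every estimator $\hat\gamma$,*

$$\sup\ \mathbb P\left(|\hat\gamma-\gamma(F)|\ge c\,(64^mN)^{\rho/(2-2\rho)}\right)\ge\frac14,$$

*the supremum being over all $F$ satisfying $\mathcal H$ and $\mathcal L$.*

*iii) There are a constant $\Lambda$ and an invariant estimator which converges at rate $n^{\rho/(1-2\rho)}$, uniformly over all $F$ satisfying $\mathcal H$ and all $(N,m)$ with $m\ge\Lambda\log n$.*

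The minimax exponent is thus $\rho/(2-2\rho)$ throughout the range $5\le m=o(\log N)$. By ii), the oracle rate remains out of reach when $m$ is a small multiple of $\log n$. By iii), it is attained when $m$ is a large multiple of $\log n$.

For $m=3$ the failure is more serious, since any tail can imitate any other.

**Theorem 4.** *Let $m=3$, and let $G_0,G_1$ be any two atomless probability measures on $(1,\infty)$. There are probability measures $F_0,F_1$ on $[0,\infty)$ and $c\in[1/23,1/20]$ such that $F_j$ coincides with $cG_j$ on $(1,\infty)$, and the shape $U$ has the same law under $F_0$ and $F_1$. In particular, if $M\ge23$, no estimator is uniformly consistent under $\mathcal H$ and $\mathcal L$.*

## 4 Examples and discussion

For a suitable $M$, the Student distribution satisfies $\mathcal H$ with $\rho=-2\gamma$ and the Fréchet distribution satisfies it with $\rho=-1$. Both satisfy $\mathcal D(r)$ for any given $r$. The Generalized Pareto distribution with $\gamma>0$ is an affine image of a Pareto distribution, so Theorem 1 covers it for every $\rho$ when $m\ge4$.

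Take $\rho=-1$ and $\gamma=0.15$, the value proposed for rainfall maxima by Koutsoyiannis (2004). Under Theorem 1, nine observations per independent station give the oracle rate $n^{-1/3}$, and eight do not. Three observations give $n^{-1/3.85}$. Without the density assumption, no fixed record length gives a rate better than $n^{-1/4}$.

Some questions remain open. Under $\mathcal H$ and $\mathcal L$ alone, we have no upper bound for $m=4$, and we do not know whether a logarithmic factor is needed for $m\ge5$. We do not claim that the smoothness required in Theorem 1 is minimal. The rate-optimal estimators use the value of $\rho$, and we have not studied their finite-sample performance.

## 5 Appendix

Constants denoted by $c$, or implied by $\lesssim$, $\asymp$ and $O$, depend only on $\gamma_-,\gamma_+,\rho,M$ and $r$, with the following exceptions. They also depend on $m$ in Lemmas 2 and 3, on $\gamma_0$ in the lower bounds, and on $m$ and $F$ in the proof of Theorem 2. When studying an invariant estimator we take $\mu_i=0$ and $\sigma_i=1$.

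Under $\mathcal H$ there is a constant $x_0\ge1$ such that $F(x_0)\ge1/2$ and $\bar F(x)\asymp x^{-\alpha}$ for $x\ge x_0$.

### 5.1 Preliminary results

We begin with an expansion of the shifted tail.

**Lemma 1.** *Assume $\mathcal H$. For $j\in\{1,2\}$, $u\in\mathbb R$ and $x>0$, let*

$$e_j(u,x)=\bar F(u+x)^j-C^j\sum_{k\ge0:\ j\alpha+k<\alpha+\beta}\binom{-j\alpha}{k}u^kx^{-j\alpha-k}.$$

*Then $|e_j(u,x)|\lesssim(\langle u\rangle/x)^{\alpha+\beta}$. If $x\ge2\langle u\rangle$, then $|e_j(u,x)|\lesssim\langle u\rangle^\beta x^{-\alpha-\beta}$.*

*Proof.* We have $\bar F(y)^j=C^jy^{-j\alpha}+O(y^{-\alpha-\beta})$ for $y\ge1$. If $x\ge2\langle u\rangle$, then $u+x\ge x/2\ge1$, and we expand $(1+u/x)^{-j\alpha}$. The first omitted index is at least $a=(\alpha+\beta-j\alpha)_+$, and $a\le\beta$. The Taylor remainder therefore contributes $O(x^{-j\alpha}(\langle u\rangle/x)^a)=O(\langle u\rangle^\beta x^{-\alpha-\beta})$. If $x<2\langle u\rangle$, then $\bar F(u+x)^j\le1$ and each term of the sum are $O((\langle u\rangle/x)^{\alpha+\beta})$. □

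The next two lemmas control the moments and the mean of $h_t=h_t(X_1,\dots,X_m)$.

**Lemma 2.** *Assume $\mathcal H$ and $\mathcal D(0)$. Then $\mathbb P(Z\ge t)\lesssim v(t)$ for $t\ge1$, and $\mathbb E|h_t|^k\lesssim v(t)$ for $t\ge4$ and $1\le k\le4$. The last bound remains true if the integrand in (2.2) is replaced by its absolute value.*

*Proof.* The density bound gives $\mathbb P(|X-u|\le s)\lesssim\min(1,s/\langle u\rangle)$. On $\{Z\ge t\}$, the $d$ variables $X_3,\dots,X_m$ lie within $(X_1-X_2)_+/t$ of $X_2$. Also $(X_1-X_2)_+/\langle X_2\rangle\le1+(X_1)_+$. Conditioning on $(X_1,X_2)$ yields

$$\mathbb P(Z\ge t)\lesssim\mathbb E\min\Big(1,\frac{1+X_+}{t}\Big)^d\lesssim t^{-d}\Big(1+\int_1^tx^{d-1-\alpha}dx\Big)\le v(t).$$

Suppose the integrand in (2.2) is nonzero. Then $2s$ is at least the range of $X_2,\dots,X_m$, the point $u$ lies in $[X_2-s,X_2]$, and $(t-1)s<X_1-X_2$. Integrating in $u$ and then in $s$ bounds the absolute integral by $\log_+(2Z/(t-1))\le\log_+(4Z/t)$. Since $v(te^y)\le v(t)(1+y)e^{-\min(\alpha,d)y}$ for $y\ge0$, we obtain

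$$\mathbb E\log_+^k(4Z/t)=\int_0^\infty ky^{k-1}\,\mathbb P(Z>te^y/4)\,dy\lesssim v(t).\qquad\square$$

**Lemma 3.** *Assume $\mathcal H$, $\mathcal D(r)$ and $d+2r>\kappa$. Then, for $t\ge4$,*

$$\Theta(t):=\mathbb Eh_t=\sum_{k=0}^Kb_kt^{-\alpha-k}+O(t^{-\alpha-\beta}),\qquad\text{with } b_0\asymp1\text{ and }|b_k|\lesssim1. \tag{5.1}$$

*Proof.* By Lemma 2, Fubini's theorem and independence, $\Theta(t)=\int\bar F(u+ts)\,d\nu$, where $\nu$ is the positive measure

$$\nu(du,ds)=\Big[\mathbb E\psi\Big(\frac{X-u}{s}\Big)\Big]^2\,\mathbb P(u-s\le X<u)^{m-3}\,\frac{du\,ds}{s^2}.$$

If $m\ge4$, this measure is carried by $\{u>x_*\}$. For every $m$ we may therefore suppose that $[u,u+s]\subset I$.

Let $\Omega=\{s\le\langle u\rangle/2\}$. On $\Omega$, Taylor's formula and the orthogonality of $\psi$ give

$$\Big|\mathbb E\psi\Big(\frac{X-u}{s}\Big)\Big|=s\Big|\int_0^1\psi(y)f(u+sy)\,dy\Big|\lesssim\Big(\frac{s}{\langle u\rangle}\Big)^{r+1}\langle u\rangle^{-1/M}.$$

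Also $\mathbb P(u-s\le X<u)\lesssim s/\langle u\rangle$. Substituting $s=\langle u\rangle y$, we find

$$\int_\Omega\Big(\frac{\langle u\rangle}{s}\Big)^{\alpha+\beta}d\nu\lesssim\int_{\mathbb R}\langle u\rangle^{-1-2/M}du\int_0^{1/2}y^{d+2r-\alpha-\beta-1}dy\lesssim1. \tag{5.2}$$

Outside $\Omega$ we have $s>1/2$ and $|u|<2s$, and the density of $\nu$ is at most $s^{-2}$. Hence, for real $a\in[0,\beta]$,

$$\int_{\Omega^c}\langle u\rangle^as^{-\alpha-a}d\nu\lesssim\int_{1/2}^\infty s^{-\alpha-1}ds\lesssim1. \tag{5.3}$$

Apply Lemma 1 with $j=1$ and $x=ts$. Use its first bound on $\Omega$, and its second on $\Omega^c$, where $ts\ge2\langle u\rangle$. By (5.2) and (5.3), this proves the expansion with the bounded coefficients $b_k=C\binom{-\alpha}{k}\int u^ks^{-\alpha-k}d\nu$ for $k<\beta$, and $b_k=0$ otherwise.

It remains to bound $b_0$ from below. The class $\mathcal D(0)$ is tight. So, as $s\to\infty$, we have $\mathbb E\psi((X-u)/s)\to\bar F(u)$ and $\mathbb P(u-s\le X<u)\to F(u)$, uniformly in $F$ and in $u\in[x_0,x_0+1]$. Both limits are bounded away from zero. The density of $\nu$ is thus bounded below on a fixed rectangle. Since $\nu$ is positive, $b_0\gtrsim1$. □

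The following deterministic lemma describes the recursion (2.3).

**Lemma 4.** *Let $1/\alpha\in[\gamma_-,\gamma_+]$, $z=2^{-\alpha}$, $b_0\asymp1$ and $|b_k|\lesssim1$. Suppose that $|g(x)-\sum_{k=0}^Kb_kx^{-\alpha-k}|\le\varepsilon t^{-\alpha}$ for $x\in\{t,2t,\dots,2^{K+1}t\}$. If $\varepsilon$ and $1/t$ are small enough, then (2.3), with $g$ in place of $\hat\Theta$, is well defined and*

$$|z_j-z|\lesssim\varepsilon+t^{-j-1},\qquad0\le j\le K+1.$$

*Proof.* The claim is clear for $j=0$. The operator $Q_w$ multiplies $x^{-\alpha-k}$ by $\prod_{i=1}^K(2^{-k}z-2^{-i}w)$. Let $|w-z|\le z/2$. For $1\le k\le K$ this factor is $O(|w-z|)$. For $k=0$ it is a number $\pi(w)\ge(z/4)^K$. Thus

$$(Q_wg)(x)=x^{-\alpha}\big[b_0\pi(w)+O(|w-z|/t+\varepsilon)\big],\qquad x\in\{t,2t\}. \tag{5.4}$$

It follows that $|z_{j+1}-z|\lesssim|z_j-z|/t+\varepsilon$, and induction completes the proof. □

Without a density, we use partial moments of complex order. Let

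$$D_1=(X_1-X_2)_+,\qquad D_2=(\min(X_1,X_3)-X_2)_+.$$

For $0\le\operatorname{Re}p<\alpha$, put

$$A_j(p)=\mathbb E\big[D_j^p\,\mathbb 1_{\{D_j>0\}}\big],\qquad\Pi(p)=\prod_{i=1}^3\prod_{k=0}^{K+1}(i\alpha+k-p).$$

The next lemma says that $A_1$ has a pole at $\alpha$ and that $A_2$ does not.

**Lemma 5.** *Assume $\mathcal H$ and $\mathcal L$.*

*i) The functions $\Pi A_1$ and $\Pi A_2$ extend continuously to $0\le\operatorname{Re}p<\alpha+\beta$ and are analytic in the interior. They satisfy $(\Pi A_2)(\alpha)=0$ and*

$$|(\Pi A_j)(p)|\lesssim\frac{(1+|p|)^c}{\alpha+\beta-\operatorname{Re}p}.$$

*ii) For real $p\in[1/(2\gamma_+),\alpha]$, we have $(\Pi A_1)(p)\gtrsim1$ and $(\Pi A_2)(p)\gtrsim\alpha-p$.*

*Proof.* i) Each $A_j$ is continuous on $0\le\operatorname{Re}p<\alpha$, analytic in the interior, and uniformly bounded for $\operatorname{Re}p\le\alpha/2$. For $\alpha/2\le\operatorname{Re}p<\alpha$, write

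$$A_j(p)=p\int_0^\infty x^{p-1}\,\mathbb E[\bar F(X+x)^j]\,dx.$$

Split the expectation as $g_1+g_2+g_3$, where

$$g_1(x)=\mathbb E[\bar F(X+x)^j\mathbb 1_{\{X\le1\}}],\qquad g_2(x)=C^j\,\mathbb E[(X+x)^{-j\alpha}\mathbb 1_{\{X>1\}}].$$

By $\mathcal H$, $|g_3(x)|\lesssim(1+x)^{-\alpha-\beta}$. The function $g_1$ is bounded. By Lemma 1 and $\mathcal L$, it equals $\sum_{k\le K}c_kx^{-j\alpha-k}+O(x^{-\alpha-\beta})$ for $x\ge1$, with bounded $c_k$. So the Mellin transform of $g_1+g_3$ is $\sum_kc_k/(j\alpha+k-p)$ plus a function which is analytic and $O(1/(\alpha+\beta-\operatorname{Re}p))$ for $\alpha/2\le\operatorname{Re}p<\alpha+\beta$.

With $w=p-j\alpha$, the Mellin transform of $g_2$ is

$$C^j\,\frac{\Gamma(p)\Gamma(j\alpha-p)}{\Gamma(j\alpha)}\,\mathbb E[X^w\mathbb 1_{\{X>1\}}],$$

and integration by parts gives

$$\mathbb E[X^w\mathbb 1_{\{X>1\}}]=\bar F(1)+\frac{Cw}{(j+1)\alpha-p}+w\int_1^\infty x^{w-1}\big(\bar F(x)-Cx^{-\alpha}\big)dx.$$

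The last integral is analytic and bounded for $\operatorname{Re}p<\alpha+\beta$, since then $\operatorname{Re}w<\beta$. Moreover

$$\Gamma(j\alpha-p)\prod_{k=0}^{K+1}(j\alpha+k-p)=\Gamma(j\alpha+K+2-p).$$

This function and $\Gamma(p)$ are bounded for $\alpha/2\le\operatorname{Re}p<\alpha+\beta$. Hence $\Pi$ clears all the poles and the bound follows. For $j=2$ no term has a pole at $\alpha$, while $\Pi(\alpha)=0$.

ii) For such $p<\alpha$ we have $\Pi(p)\asymp\alpha-p$. Also $\mathbb P(D_j>x)\ge F(x_0)\bar F(x_0+x)^j$. This gives $A_1(p)\gtrsim1/(\alpha-p)$ and $A_2(p)\ge\mathbb P(D_2>1)\gtrsim1$. The case $p=\alpha$ follows by continuity. □

The last two lemmas serve for the lower bounds. The first combines Le Cam's two-point method with the classical Hunt–Stein argument.

**Lemma 6.** *Let $F_0,F_1$ have tail indices $\gamma_0\ne\gamma_1$, and let $P_0,P_1$ be the corresponding laws of $U$. For every estimator $\hat\gamma$,*

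$$\max_{j\in\{0,1\}}\ \sup_{(\mu_i,\sigma_i)}\mathbb P_{F_j}\Big(|\hat\gamma-\gamma_j|\ge\frac{|\gamma_1-\gamma_0|}{2}\Big)\ge\frac{1-d_{TV}(P_0^{\otimes N},P_1^{\otimes N})}{2}.$$

*The right-hand side is at least $1/4$ if $N\chi^2(P_1,P_0)\le1/2$.*

*Proof.* For each record, draw $\log\sigma$ uniformly on $[-B,B]$ and $\mu$ uniformly on $[-e^{2B},e^{2B}]$, all independently. With $\mathbf X=L+SU$, the record is $(\mu+\sigma L)+\sigma SU$. Given $\mathbf X$, the total variation distance between the laws of $(\mu+\sigma L,\sigma S)$ and $(\mu,\sigma)$ is at most $|L|e^{-B}+|\log S|/B$.

By dominated convergence, the distance between the law of the record and that of $\mu+\sigma U$ tends to 0 as $B\to\infty$. The latter law is obtained from $P_j$ by a randomization that does not depend on $j$. Any test between $F_0$ and $F_1$ therefore has a sum of average error probabilities at least $1-d_{TV}(P_0^{\otimes N},P_1^{\otimes N})-o(1)$. Apply this to the test that picks the $\gamma_j$ nearest to $\hat\gamma$, and let $B\to\infty$. The last claim follows from $4d_{TV}(P_0^{\otimes N},P_1^{\otimes N})^2\le(1+\chi^2(P_1,P_0))^N-1$. □

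As in Hall and Welsh (1984), we change the tail index beyond a high level. Fix a smooth nondecreasing function $\xi$ with $\xi=0$ on $(-\infty,1]$ and $\xi(x)=\log x$ for $x\ge2$.

**Lemma 7.** *Let $\gamma_0=1/\alpha\in(\gamma_-,\gamma_+)$ and $\beta=-\rho\alpha$. Let $F_0$ be a distribution on $[0,\infty)$ with $\bar F_0(x)=C_0x^{-\alpha}$ for $x\ge1$, where $C_0\in[1/2,1]$. Put*

$$\epsilon=T^{-\beta},\qquad\bar F_1(x)=\bar F_0(x)e^{-\epsilon\xi(x/T)}.$$

*If $M$ and $T$ exceed constants not depending on $F_0$, then $F_0$ and $F_1$ satisfy $\mathcal H$ and $\mathcal L$, and $\gamma(F_1)=1/(\alpha+\epsilon)$. Moreover $dF_1/dF_0(x)=1+\eta(x/T)$, where*

$$|\eta|\le1,\qquad|\eta(x)|\lesssim\epsilon(1+\log x)\mathbb 1_{\{x>1\}}.$$

*Proof.* Differentiation gives $1+\eta(x)=e^{-\epsilon\xi(x)}(1+\epsilon x\xi'(x)/\alpha)$, and the bounds on $\eta$ follow. Put $C_1=C_0T^\epsilon$ and note that $T^\epsilon\to1$ as $T\to\infty$. For $x\ge1$,

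$$\frac{\bar F_1(x)}{C_1x^{-\alpha-\epsilon}}-1=e^{\epsilon[\log(x/T)-\xi(x/T)]}-1.$$

This vanishes for $x\ge2T$. For $1\le x\le2T$, its modulus is at most a constant times

$$\epsilon(1+\log(2T/x))\lesssim\epsilon(T/x)^\beta=x^{-\beta}\lesssim x^{\rho(\alpha+\epsilon)},$$

with constants free of $M$. This proves $\mathcal H$. Condition $\mathcal L$ is trivial. □

For this pair, the likelihood ratio of the shapes is $\mathbb E_0[\prod_j(1+\eta(X_j/T))\mid U]$. Since $|\eta|\le1$,

$$\chi^2(P_1,P_0)^{1/2}\le2^m\sum_{j=1}^m\Big\|\,\mathbb E_0\big[\,|\eta(X_j/T)|\ \big|\ U\big]\Big\|_2. \tag{5.5}$$

### 5.2 Proofs of main results

#### 5.2.1 Proof of Theorem 1

i) After the first step, the records have length at most $m_0$ and their number is of order $n$. The constants in Lemmas 2 and 3 are therefore uniform. If the records were cut, then $d=m_0-2>\alpha+1$, and $v(t)\le2t^{-\alpha}$.

Take a deterministic $t\to\infty$ with $t^{2\alpha}v(t)/n\to0$. Lemmas 2, 3 and 4 and Chebyshev's inequality give, uniformly,

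$$\hat\gamma(t)-\gamma=O_{\mathbb P}\Big(t^{-\beta}+t^\alpha\sqrt{v(t)/n}\Big). \tag{5.6}$$

At $t=n^{\gamma_-/4}$ we have $t^\alpha\le n^{1/4}$, and $v$ is bounded. Hence $\tilde\gamma-\gamma=O_{\mathbb P}(n^{-c})$ for some $c>0$. This error is $o_{\mathbb P}(1/\log n)$, so both $\ell_{n,m}(\tilde\gamma)/\ell_{n,m}(\gamma)$ and $t_{n,m}(\tilde\gamma)/t_{n,m}(\gamma)$ tend to 1 in probability, uniformly.

With probability tending to 1, $\hat t$ is thus one of the at most four powers of 2 in $[t_{n,m}(\gamma)/4,\,2t_{n,m}(\gamma)]$. By definition,

$$t_{n,m}(\gamma)^{-\beta}=R_{n,m}(\gamma),\qquad t_{n,m}(\gamma)^{2\beta+2\alpha-\min(\alpha,d)}=n/\ell_{n,m}(\gamma). \tag{5.7}$$

At each of these deterministic thresholds, both terms of (5.6) are therefore $O(R_{n,m}(\gamma))$. A union bound concludes.

ii) Let $\alpha=1/\gamma_0$. Let $F_0$ have a density $f_0$ which is smooth on $\mathbb R$, vanishes on $(-\infty,0]$ and satisfies $\bar F_0(x)=x^{-\alpha}/2$ for $x\ge1$. Define $F_1$ by Lemma 7, with $T=\lambda t_{n,m}(\gamma_0)$ and $\lambda$ a large constant. The $j$th derivatives of both densities are $O(\langle x\rangle^{-1-\alpha-j})$ uniformly in $T$, so $\mathcal D(r)$ holds for large $M$. Also $|\gamma(F_1)-\gamma_0|\asymp\lambda^{-\beta}R_{n,m}(\gamma_0)$.

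*Case $\alpha<d$.* Take $\mu_i=0$ and $\sigma_i=1$. Here $\ell_{n,m}(\gamma_0)$ is bounded, so (5.7) gives

$$n\chi^2(F_1,F_0)\lesssim n\epsilon^2T^{-\alpha}\lesssim\lambda^{-2\beta-\alpha}.$$

For large $\lambda$, the two-point argument applied to the $n$ observations gives the result.

*Case $\alpha\ge d$.* Now $m$ is bounded. Let $E_x=\{x<\max_jX_j\le2x\}$. Put $\ell(x)=1$ if $\alpha>d$, and $\ell(x)=\log x$ if $\alpha=d$. We claim that

$$\|\mathbb P_0(E_x\mid U)\|_2^2\lesssim x^{d-2\alpha}/\ell(x),\qquad x\ge4. \tag{5.8}$$

For each choice of the positions of the minimum and the maximum, the other $d$ coordinates of $U$ have sub-density

$$g(\mathbf y)=\int_0^\infty\!\!\int_0^\infty f_0(u)f_0(u+s)\prod_{j=1}^df_0(u+sy_j)\,s^d\,du\,ds,\qquad\mathbf y\in(0,1)^d.$$

Restricting to $u\in[1,2]$ and $s\le1$ shows that $g\gtrsim1$. Let $g_x$ be the same integral restricted to $x<u+s\le2x$. Then $\mathbb P_0(E_x\mid U)=g_x/g$, and

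$$g_x\le\|f_0\|_\infty^d(2x)^d\bar F_0(x)\lesssim x^{d-\alpha}.$$

Consequently

$$\|\mathbb P_0(E_x\mid U)\|_2^2=\mathbb E_0[\mathbb 1_{E_x}g_x/g]\lesssim x^{d-\alpha}\,\mathbb E_0[\mathbb 1_{E_x}/g].$$

Since $\mathbb P_0(E_x)\lesssim x^{-\alpha}$, this proves (5.8) when $\alpha>d$.

Suppose $\alpha=d$. The part of $E_x$ on which the second largest observation exceeds $\sqrt x$ has probability $O(x^{-3\alpha/2})$. On the rest of $E_x$, all $y_j$ are at most $x^{-1/2}$. Restricting to $u\in[1,2]$ and $1\le s\le\sqrt x$ then gives $g\gtrsim\int_1^{\sqrt x}s^{d-\alpha-1}ds\gtrsim\log x$. So $\mathbb E_0[\mathbb 1_{E_x}/g]\lesssim x^{-\alpha}/\log x$, and (5.8) follows.

By Lemma 7, $|\eta(X_j/T)|\lesssim\epsilon\sum_{k\ge0}(k+1)\mathbb 1_{E_{2^kT}}$. Combine this with (5.5), (5.8) and Minkowski's inequality. The resulting series converges because $2\alpha>d$. Using (5.7), we obtain

$$N\chi^2(P_1,P_0)\lesssim N\epsilon^2T^{d-2\alpha}/\ell(T)\lesssim\lambda^{-(2\beta+2\alpha-d)}.$$

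For large $\lambda$, Lemma 6 completes the proof. □

#### 5.2.2 Proof of Theorem 2

Let $z=2^{-\alpha}$, and define $\zeta_i$ like $\hat\zeta_i$, with $z$ in place of $\hat z$. Then $\zeta_i=\sum_{j=0}^{K+1}c_jh_{2^jt}(\mathbf Y_i)$, with fixed coefficients and $c_0\ne0$. We first show that $\mathbb E\zeta_1^2\gtrsim v(t)$.

Fix a small $\theta>0$ and put $W=X_3-X_2$. Consider the event $E$ on which $W>0$,

$$\frac{X_1-X_2}{tW}\in[1+\theta,1+2\theta],\qquad\text{and}\qquad\frac{X_j-X_2}{W}\in[-\theta,-\theta/2]\ \text{ for }j\ge4.$$

To evaluate $h_{t'}$ on $E$, we may normalize so that $X_2=0$ and $X_3=1$. A nonzero integrand in (2.2) requires

$$1-s\le u\le0,\qquad u+t's<t(1+2\theta).$$

This is impossible for $t'\ge2t$. For $t'=t\ge2$ it forces $s\in[1,1+4\theta]$ and $u\in[-4\theta,0]$. For small $\theta$, the product of the two factors $\psi$ then has sign $(-1)^r$ and modulus at least $1/2$. The integrand is nonzero on the rectangle $-\theta/2<u<0$, $1+\theta/2<s<1+\theta$. Hence $|\zeta_1|=|c_0h_t|\gtrsim1$ on $E$.

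Now restrict $X_2$ to the middle third of an interval on which $f$ is bounded below. By $\mathcal H$, for a large constant $a_1$ and a small constant $a_2$,

$$\mathbb P(E)\gtrsim\int_{a_1/t}^{a_2}w^{d-1}(tw)^{-\alpha}dw\asymp v(t).$$

This proves the lower bound on $\mathbb E\zeta_1^2$. Since $Z\ge t$ on $E$, it also proves the lower bound announced at (2.1).

Lemmas 2 and 3 now give $\mathbb E\zeta_1^2\asymp v(t)$, $\mathbb E\zeta_1^4\lesssim v(t)$ and $(\mathbb E\zeta_1)^2\lesssim t^{-2\alpha}=o(v(t))$. Since $v(t)\ge t^{-\alpha}$, we have $Nv(t)\ge\varepsilon_N^{-2}\to\infty$. Lyapunov's theorem and Chebyshev's inequality yield

$$\frac{\sum_i(\zeta_i-\mathbb E\zeta_1)}{(N\mathbb E\zeta_1^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\sum_i\zeta_i^2}{N\mathbb E\zeta_1^2}\xrightarrow{\mathbb P}1. \tag{5.9}$$

Put $w=z_K$. By Lemma 4, both $w-z$ and $\hat z-z$ are $O_{\mathbb P}(\varepsilon_N)$. We have

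$$\hat z-z=\frac{((\Delta-z)Q_w\hat\Theta)(t)}{(Q_w\hat\Theta)(t)}.$$

By (5.4) applied to $\Theta$,

$$((\Delta-z)Q_w\Theta)(t)=t^{-\alpha}O_{\mathbb P}(\varepsilon_N/t+t^{-\beta})=o_{\mathbb P}\big(\sqrt{v(t)/N}\big).$$

Also $\hat\Theta-\Theta=O_{\mathbb P}(\sqrt{v(t)/N})$ at each point $2^jt$, $j\le K+1$. The numerator therefore equals $N^{-1}\sum_i(\zeta_i-\mathbb E\zeta_1)+o_{\mathbb P}(\sqrt{v(t)/N})$.

By (5.4) again, $(Q_w\hat\Theta)(t)$ and $(Q_{\hat z}\hat\Theta)(t)$ both equal $b_0\pi(z)t^{-\alpha}(1+o_{\mathbb P}(1))$. Finally, $\sum_i(\hat\zeta_i-\zeta_i)^2=o_{\mathbb P}(Nv(t))$ by Lemma 2. The result follows from (5.9) and the delta method, since $d\gamma/dz=\gamma^2/(z\log2)$. □

#### 5.2.3 Proof of Theorem 3

i) We use ratios of differences taken from disjoint parts of a record. The factorization of their logarithmic characteristic functions is a standard device in characterization problems (Prokhorov, 1965; Kotlarski, 1967). Let $D'=(X_4-X_5)_+$ and

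$$\Phi_j(\omega)=\mathbb E\big[(D_j/D')^{\mathrm i\omega}\,\mathbb 1_{\{D_j>0,\,D'>0\}}\big]=A_j(\mathrm i\omega)\overline{A_1(\mathrm i\omega)},\qquad j=1,2.$$

View $\Phi_F=(\Phi_1,\Phi_2)$ as an element of the space of square integrable $\mathbb C^2$-valued functions for the standard Gaussian measure. Its empirical version $\hat\Phi$, computed from the first five entries of each record, is invariant and satisfies $\mathbb E\|\hat\Phi-\Phi_F\|^2\le2/N$.

By separability, there is a sequence of distributions satisfying $\mathcal H$ and $\mathcal L$ whose transforms are dense among the transforms of all such distributions. Let $\hat F$ be the first member of this sequence that minimizes $\|\hat\Phi-\Phi_{\hat F}\|$ to within $N^{-1/2}$. We estimate $\gamma$ by $\gamma(\hat F)$. Then $\|\Phi_{\hat F}-\Phi_F\|=O_{\mathbb P}(N^{-1/2})$ uniformly. It therefore suffices to prove that, for $F,\tilde F$ in the class and small $\delta$,

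$$\|\Phi_F-\Phi_{\tilde F}\|\le\delta\quad\Longrightarrow\quad|\alpha-\tilde\alpha|\lesssim\delta^{-\rho/(1-\rho)}\log^4(1/\delta). \tag{5.10}$$

Assume $\alpha<\tilde\alpha$, and mark with a tilde the objects associated with $\tilde F$. Set

$$H(p)=e^{p^2}\,\big[(\Pi\tilde\Pi)^2A_1\tilde A_1(A_1\tilde A_2-\tilde A_1A_2)\big](p).$$

By Lemma 5, $H$ is analytic on $0<\operatorname{Re}p<\alpha+\beta$ and continuous up to the imaginary axis. It decays rapidly along vertical lines. The same lemma gives

$$H(\alpha)=e^{\alpha^2}\,(\Pi A_1)(\alpha)^2\,(\tilde\Pi\tilde A_1)(\alpha)\,(\tilde\Pi\tilde A_2)(\alpha)\gtrsim\tilde\alpha-\alpha.$$

On the imaginary axis,

$$|A_1\tilde A_1(A_1\tilde A_2-\tilde A_1A_2)|=|\Phi_1\tilde\Phi_2-\tilde\Phi_1\Phi_2|\le|\Phi_1-\tilde\Phi_1|+|\Phi_2-\tilde\Phi_2|.$$

The Cauchy–Schwarz inequality then gives $\int|H(\mathrm i\omega)|\,d\omega\lesssim\delta$. On the line $\operatorname{Re}p=q:=\alpha+\beta-1/\log(1/\delta)$, Lemma 5 gives $\int|H(q+\mathrm i\omega)|\,d\omega\lesssim\log^4(1/\delta)$.

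Apply Cauchy's formula to $H(p)x^{\alpha-p}/(p-\alpha)$ on the strip $0\le\operatorname{Re}p\le q$, with $x=\delta^{-1/(\alpha+\beta)}$. We obtain

$$|H(\alpha)|\lesssim\delta x^\alpha+x^{\alpha-q}\log^4(1/\delta)\lesssim\delta^{\beta/(\alpha+\beta)}\log^4(1/\delta).$$

Since $\beta/(\alpha+\beta)=-\rho/(1-\rho)$, this proves (5.10).

ii) We use a distribution that contains a shrunken copy of itself. Fix $\gamma_0=1/\alpha\in(\gamma_-,\gamma_+)$. Let $V$ and $J$ be independent, with $\mathbb P(V>x)=x^{-\alpha}$ for $x\ge1$ and $\mathbb P(J=k)=2^{-k-1}$ for $k\ge0$. Let $F_0$ be the law of $X=T^{-J}V$. It satisfies the assumptions of Lemma 7, with $C_0=\sum_k2^{-k-1}T^{-k\alpha}$. Let $F_1$ be given by that lemma.

The law of $X/T$ is the law of $X$ given $J\ge1$. As a measure, it is therefore at most $2F_0$. On $(1,\infty)$ it equals $T^{-\alpha}F_0$. Since $U(\mathbf X)=U(\mathbf X/T)$, every function $\varphi\ge0$ satisfies

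$$\mathbb E_0\big[|\eta(X_j/T)|\,\varphi(U)\big]\le2^{m-1}T^{-\alpha}\,\mathbb E_0\big[|\eta(X_j)|\,\varphi(U)\big]\lesssim2^m\epsilon T^{-\alpha}\|\varphi(U)\|_2.$$

Take $\varphi(U)=\mathbb E_0[\,|\eta(X_j/T)|\mid U]$. Then (5.5) and $m\le2^m$ give

$$\chi^2(P_1,P_0)\lesssim64^mT^{-2\alpha-2\beta}.$$

Choose $T^{2\alpha+2\beta}=\lambda\,64^mN$ with $\lambda$ a large constant. Lemma 6 applies, and $|\gamma(F_1)-\gamma_0|\asymp T^{-\beta}\asymp(64^mN)^{\rho/(2-2\rho)}$.

iii) Write $x(a)=(C/a)^\gamma$. By $\mathcal H$, there is a constant $\tau\in(0,1/16)$ such that $x(16\tau)\ge1$ and $\bar F(x(a))/a\in[3/4,4/3]$ for all $a\le16\tau$. Let $L_i$ and $L_i+S_i$ be the empirical quantiles of levels $1-8\tau$ and $1-\tau$ of the first $\lfloor m/2\rfloor$ entries of record $i$. By Hoeffding's inequality, outside an event of probability at most $4Ne^{-cm}$,

$$L_i\in[x(16\tau),x(4\tau)]\quad\text{and}\quad L_i+S_i\in[x(2\tau),x(\tau/2)]\qquad\text{for all }i.$$

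In that case $|L_i|\lesssim1$ and $S_i\asymp1$. The exceptional probability tends to 0 if $m\ge\Lambda\log n$ and $\Lambda>1/c$.

Redefine $\hat\Theta(t)$ as the proportion of the remaining entries $Y_{ij}$ that exceed $L_i+tS_i$. This statistic is invariant. Condition on the first halves of the records, outside the exceptional event. The conditional mean $N^{-1}\sum_i\bar F(L_i+tS_i)$ satisfies (5.1), by Lemma 1. The conditional variance is $O(t^{-\alpha}/n)$. Hence (5.6) holds with $v(t)=t^{-\alpha}$. The proof of Theorem 1 i), with $n^{\gamma/(1-2\rho)}$ in place of $t_{n,m}(\gamma)$, gives the rate $n^{\rho/(1-2\rho)}$. □

#### 5.2.4 Proof of Theorem 4

To three distinct numbers with ordered values $x<y<z$, associate the ratio $(y-x)/(z-x)\in(0,1)$. Let $W$ be a finite atomless measure on $(0,\infty)$. Restrict $(\delta_0+\delta_1+W)^{\otimes3}$ to triples of distinct numbers, and write its image under this ratio as $6(\mathcal PW+\mathcal QW)$.

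- The term $\mathcal PW$ comes from triples containing both 0 and 1. It is the image of $W$ under $x\mapsto\min(x,1/x)$.
- The term $\mathcal QW$ comes from the other triples. Writing $|\cdot|$ for total mass, $|\mathcal QW|=|W|^2+|W|^3/6$.

Both measures are atomless, because fixing two points and the ratio leaves finitely many choices for the third point. The map $\mathcal Q$ is increasing and continuous in total variation.

We look for measures $H_0,H_1$ on $(0,1)$ such that

$$H_0=\mathcal P(G_1/10)+\mathcal Q(G_1/10+H_1),\qquad H_1=\mathcal P(G_0/10)+\mathcal Q(G_0/10+H_0). \tag{5.11}$$

Iterate these equations from $H_0=H_1=0$. The iterates are atomless and increasing, and at each step the two have the same mass. This mass never exceeds $0.2$, since $0.1+0.3^2+0.3^3/6<0.2$. The iterates therefore converge in total variation to an atomless solution of (5.11) with $|H_0|=|H_1|\le0.2$.

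Let $W_j=G_j/10+H_j$, and let $F_j$ be $\delta_0+\delta_1+W_j$ divided by its mass. This mass is the same for $j=0,1$ and lies in $[2,2.3]$. Since $\mathcal PH_j=H_j$, equations (5.11) give

$$\mathcal PW_0+\mathcal QW_0=H_0+H_1=\mathcal PW_1+\mathcal QW_1.$$

The shape of a triple without ties is determined by its ratio and its ranks. By exchangeability, the ranks are uniform and independent of the ratio. Ties occur only at 0 or 1, and the probabilities of the shapes with ties depend only on the masses of $\{0\}$, $(0,1)$, $\{1\}$ and $(1,\infty)$. These masses are the same under $F_0$ and $F_1$. Hence $U$ has the same law under both distributions.

Finally, take Pareto distributions $G_0,G_1$ with tail indices $\gamma_-$ and $\gamma_+$. Then $F_0$ and $F_1$ satisfy $\mathcal H$ and $\mathcal L$ when $M\ge23$. By Lemma 6, for every $N$, every estimator has worst-case probability at least $1/2$ of an error of at least $(\gamma_+-\gamma_-)/2$. □
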